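\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\KB}{\mathit{KB}}
\newcommand{\HB}{\mathit{HB}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\BWF}{\mathit{BWF}}
\newcommand{\WFS}{\mathit{WFS}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}

\title{The Most Precise Cover-Invariant\\ Well-Founded Semantics for FOL-Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
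\maketitle

\begin{abstract}
FOL-programs join rules to a first-order theory. Bi, You and Feng gave them a well-founded semantics that approximates the well-supported answer sets. We strengthen the approximation and prove a converse. A cover of a program is obtained by naming its default-negated formulas, taking finitely many copies, and permuting each body literal among the copies. We give a fixpoint construction that yields, for every FOL-program, exactly the literals true in all well-supported answer sets of all its covers. The resulting semantics is thus the most precise sound one whose conclusions persist in covers. It is the standard well-founded semantics on normal programs, and it contains the semantics of Bi et al.\ whenever the latter is consistent. It is $\Pi^p_2$-complete on propositional programs, where the earlier semantics is already $\Pi^p_2$-hard, and polynomial when the theory splits into explicitly given independent blocks of bounded size. On a family of programs with $O(n^2)$ atoms, it finds in polynomial time literals that entailment, unit propagation and unfounded sets miss even with $n-2$ nested case splits.
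\end{abstract}

\section{Introduction}

An FOL-program $\KB=(L,\Pi)$ has a first-order theory $L$ and a rule base $\Pi$. The rules may query the theory, and their conclusions feed back into it. \citet{BYF} defined a well-founded semantics for these programs. Their main theorem says that its literals hold in every well-supported answer set in the sense of \citet{SW}. That theorem gives one inclusion, and it does not say how much more a well-founded semantics could conclude.

For example, let $L$ say that at most one of $A,B,C$ holds, and let $\Pi$ be
\begin{equation}\label{intro}
A\leftarrow\neg B,\qquad B\leftarrow\neg A,\qquad C\leftarrow\naf d,\qquad d\leftarrow\neg C .
\end{equation}
The answer sets are $\{A,d\}$ and $\{B,d\}$. The theory entails no literal, no body is decided, and no atom is unfounded, so the earlier semantics is empty. Yet $\neg C$ follows by counting. Take $n$ copies of the program and let the copies of each rule read their bodies from the copies of the theory in any one-to-one manner. The first rule forces at least as many copies to satisfy $A$ as falsify $B$. Hence $A$ and $B$ together occupy all $n$ copies, and none is left for $C$.

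We call such a rewired union of copies a \emph{cover}. Each rule and each copy of the theory has the same immediate surroundings in a cover as in the original program. The usual steps of well-founded reasoning remain valid in covers, and for normal programs the literals that hold in the answer sets of all covers are precisely the well-founded ones. Covers therefore give a natural measure of how far well-founded reasoning can go.

We define a \emph{balanced well-founded semantics} $\BWF$ that attains this limit. It has the following properties.
\begin{itemize}
\item For every FOL-program, a literal is in $\BWF$ if and only if it holds in all answer sets of all covers, where covers are formed after naming default-negated formulas. So $\BWF$ contains every sound cover-invariant semantics (Theorem~\ref{main}).
\item It is the standard well-founded semantics on normal programs. It contains the semantics of Bi et al.\ whenever that is consistent, and in all cases after a necessary repair of their definition. It also contains what contraposition and a stronger notion of unfounded set derive (Theorem~\ref{contain}).
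\item It is $\Pi^p_2$-complete on propositional programs, and polynomial for theories given as small independent blocks (Theorem~\ref{complexity}).
\item These propagation rules do not reach it with any fixed depth of case splitting, even on programs where it is computed in polynomial time (Theorem~\ref{separation}).
\end{itemize}
A variant with fewer covers also strictly improves the ultimate well-founded semantics of propositional programs without a background theory (Theorem~\ref{ultimate}).

Section~\ref{lang} fixes notation and Section~\ref{wfs} defines the semantics. Section~\ref{prop} proves the results above. Sections~\ref{related} and~\ref{concl} discuss earlier work and open questions.

\section{Language and Notation}\label{lang}

We use the setting of \citet{BYF}. In an \emph{FOL-program} $\KB=(L,\Pi)$, the theory $L$ belongs to a decidable fragment of first-order logic, and $\Pi$ is a finite set of ground rules
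\[
H\leftarrow A_1,\dots,A_m,\naf B_1,\dots,\naf B_k .
\]
The head $H$ lies in a finite nonempty Herbrand base $\HB$. A set $\Omega$ of its predicates is shared with the first-order language. The other atoms of $\HB$ are \emph{ordinary}, and they occur neither in $L$ nor inside formulas. Each $A_i$ and $B_i$ is an ordinary atom or a first-order sentence, called an \emph{FOL-formula}. Equality, if present, is treated as a predicate whose congruence axioms belong to $L$. A program is \emph{normal} if $L=\emptyset$ and it uses only ordinary atoms.

We call the $A_i$ and $\naf B_i$ \emph{body literals}. A \emph{literal} is a member of $\Lit=\HB\cup\neg.\HB$, where $\neg.U=\{\neg A\mid A\in U\}$. The literals of a set $S$ with predicates in $\Omega$ form $S|_\Omega$.

An \emph{interpretation} is a set $I\subseteq\HB$, with complement $\bar I$. It is \emph{consistent} if the theory $L\cup I|_\Omega\cup\neg.\bar I|_\Omega$ is satisfiable. We write $I\models A$ if $A$ is an ordinary atom in $I$ or an FOL-formula entailed by this theory, and $I\models\naf A$ otherwise. A \emph{model} is a consistent interpretation that contains the head of each rule whose body it satisfies. For $E\subseteq I$, we write $(E,I)\models\ell$ if $F\models\ell$ whenever $E\subseteq F\subseteq I$. This relation is monotone in $E$.

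\begin{definition}[\citealp{SW}]
The \emph{stages} of a model $I$ are $E^0=\emptyset$ and
\[
E^{t+1}=\{\mathit{head}(r)\mid r\in\Pi,\ (E^t,I)\models \mathit{body}(r)\}.
\]
They increase to a limit $E^\infty\subseteq I$. The model is a (\emph{well-supported}) \emph{answer set} if each of its atoms lies in $E^\infty$ or is entailed by $L\cup E^\infty|_\Omega\cup\neg.\bar I|_\Omega$.
\end{definition}

Let $[E,I]$ be the set of \emph{consistent} interpretations between $E$ and $I$. The first-order models of $L\cup E|_\Omega\cup\neg.\bar I|_\Omega$ induce exactly the $\Omega$-parts of members of $[E,I]$. Ordinary atoms do not affect consistency, and an inconsistent interpretation satisfies every FOL-formula. These observations give two facts.
\begin{itemize}
\item[(F1)] A model $I$ is an answer set iff $[E^\infty,I]=\{I\}$.
\item[(F2)] Let $I$ be consistent, and let $\ell$ be a positive body literal or the default negation of an ordinary atom. Then $(E,I)\models\ell$ iff all members of $[E,I]$ satisfy $\ell$.
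\end{itemize}

A program is \emph{plain} if $\mathit{not}$ is applied only to ordinary atoms. Classical negation inside formulas is unrestricted. The \emph{plain form} $\KB^\circ$ replaces $\naf B$, for each default-negated FOL-formula $B$, by $\naf u_B$, and adds the rule $u_B\leftarrow B$. Here $u_B$ is a fresh ordinary atom.

\begin{lemma}\label{plain}
Every answer set $I$ of $\KB$ extends to an answer set of $\KB^\circ$.
\end{lemma}
\begin{proof}
The set $I^\circ=I\cup\{u_B\mid I\models B\}$ is a model of $\KB^\circ$. If $(E,I)\models\naf B$, then $u_B\notin I^\circ$. By induction, the stages of $I^\circ$ therefore contain those of $I$. Let $E$ be their limit. By (F1), every member of $[E,I^\circ]$ agrees with $I$ on $\HB$. By (F2), each $u_B\in I^\circ$ is then in $E$. Thus $[E,I^\circ]=\{I^\circ\}$.
\end{proof}

\section{Balanced Well-Founded Semantics}\label{wfs}

If $L$ is unsatisfiable, there are no answer sets and we put $\BWF(\KB)=\Lit$. From now on $L$ is satisfiable. We work with the plain form, and write $\HB$ for its Herbrand base when no confusion can arise.

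Fix a set $K$ of occurrences of body literals, called \emph{wires}. \emph{Unless stated otherwise, every occurrence is a wire.} A smaller $K$ is needed only for Theorem~\ref{ultimate}. The body literal of a wire $e$ is $\ell_e$.

\begin{definition}
A \emph{decomposition} is a partition $\cB$ of $\HB$ into \emph{blocks}, with a family $\cX_b\subseteq2^b$ for each block $b$ and a \emph{home} block for each body literal, such that
\begin{itemize}
\item[(i)] $I$ is consistent iff $I\cap b\in\cX_b$ for all $b$;
\item[(ii)] for consistent $I$, whether $I\models\ell$ depends only on the part of $I$ in the home of $\ell$;
\item[(iii)] an occurrence that is not a wire has the block of its rule's head as its home.
\end{itemize}
\end{definition}

The single block $\HB$ always gives a decomposition. Finer ones will change the cost of the construction but not its result. A wire \emph{leaves} the home of its body literal and \emph{enters} the block of its rule's head.

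For $X\in\cX_b$ and $\ell$ with home $b$, the relation $X\models\ell$ is well defined. We write $(E,X)\models\ell$ if all members of $\cX_b$ between $E$ and $X$ satisfy $\ell$. By (F2), for consistent $I$,
\begin{equation}\label{local}
(E,I)\models\ell\quad\text{iff}\quad(E\cap b,I\cap b)\models\ell .
\end{equation}

A state describes a block together with the values reported to it along the entering wires.

\begin{definition}[State]
Let $c=(b,X,\In(c))$, where $X\in\cX_b$ and $\In(c)$ is a set of wires entering $b$. Let $\Out(c)$ be the set of wires $e$ leaving $b$ with $X\models\ell_e$. Suppose that
\begin{itemize}
\item[(S1)] $X$ contains the head of every rule with head in $b$ whose wires lie in $\In(c)$ and whose other body literals hold in $X$.
\end{itemize}
For $D\subseteq K$, let $E_c(D)$ be the least $E\subseteq X$ that contains the head of every rule with head in $b$ whose wires lie in $D\cap\In(c)$ and whose other body literals are satisfied by $(E,X)$. Put
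\[
f_c(D)=\{e\in\Out(c)\mid (E_c(D),X)\models\ell_e\}.
\]
We call $c$ a \emph{state} if, in addition,
\begin{itemize}
\item[(S2)] $X$ is the only member of $\cX_b$ between $E_c(K)$ and $X$.
\end{itemize}
\end{definition}

Thus $f_c(D)$ consists of the outputs that are established once the inputs in $D$ are. It is monotone in $D$ and depends only on $D\cap\In(c)$. For a state, (S2) gives $f_c(\In(c))=\Out(c)$.

Arrange the blocks in a cycle, with $b^+$ following $b$. For a state $c$ of block $b$, define a vector with one coordinate for each wire and each block:
\[
\delta(c)=\mathbf 1_{\Out(c)}-\mathbf 1_{\In(c)}+\mathbf 1_{\{b\}}-\mathbf 1_{\{b^+\}} .
\]
These vectors sum to zero over a family of states iff each wire is an output as often as it is an input, and all blocks occur equally often.

\begin{definition}
Let $\cC$ be a set of states.
\begin{itemize}
\item[(i)] A state $c\in\cC$ is \emph{unbalanced} if some real vector $y$ satisfies $y\cdot\delta(c)>0$ and $y\cdot\delta(c')\ge0$ for all $c'\in\cC$.
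\item[(ii)] A set $U\subseteq K$ is \emph{unfounded} if $f_c(K\setminus U)\cap U=\emptyset$ for all $c\in\cC$.
\item[(iii)] A set $V\subseteq K$ is \emph{endless} if, for all $c\in\cC$ and $e\in V\cap\In(c)$, the set $\Out(c)\setminus f_c(K\setminus\{e\})$ meets $V$.
\end{itemize}
The set $R(\cC)$ is obtained from $\cC$ by deleting the unbalanced states and the states $c$ for which $\In(c)$ meets an unfounded or an endless set.
\end{definition}

Intuitively, a derivation can make no first use of an unfounded set and no last use of an endless set.

\begin{lemma}\label{mono}
The operator $R$ is monotone. Iterated from the set of all states, it reaches its greatest fixpoint $\cC^*$ in at most $2|K|+|\cB|$ steps.
\end{lemma}
\begin{proof}
Let $c\in\cC\subseteq\cC'$. A vector or a set of wires that deletes $c$ from $\cC'$ also deletes it from $\cC$. So $R$ is monotone, and the iteration descends to its greatest fixpoint.

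If a step deletes an unbalanced state $c$ with witness $y$, then the vectors of all survivors are orthogonal to $y$, while $\delta(c)$ is not. The dimension of the span of the vectors drops, which can happen at most $|K|+|\cB|$ times. Any other proper step removes a wire from $\bigcup_c\In(c)$, which can happen at most $|K|$ times.
\end{proof}

\begin{definition}
The \emph{balanced well-founded semantics} $\BWF(\KB)$ contains an atom $A$ of $\KB$ if $A\in X$ for all states $(b,X,\In)\in\cC^*$ with $A\in b$. It contains $\neg A$ if $A\notin X$ for all these states.
\end{definition}

In particular, $\BWF(\KB)=\Lit$ if $\cC^*=\emptyset$. The next lemma describes the fixpoints of $R$ by positive conditions.

\begin{lemma}\label{fix}
Let $\cC$ be a nonempty set of states and let $K_\cC=\bigcup_{c\in\cC}\In(c)$. Then $R(\cC)=\cC$ iff the following hold.
\begin{itemize}
\item[(a)] There are positive integers $\lambda_c$ with $\sum_{c\in\cC}\lambda_c\delta(c)=0$.
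\item[(b)] There are an enumeration $e_1,\dots,e_m$ of $K_\cC$ and states $p_k\in\cC$ with $e_k\in f_{p_k}(\{e_1,\dots,e_{k-1}\})$.
\item[(c)] There are an enumeration $g_1,\dots,g_m$ of $K_\cC$ and states $q_k\in\cC$ with $g_k\in\In(q_k)$ and
\[
\Out(q_k)\setminus f_{q_k}(K\setminus\{g_k\})\subseteq\{g_1,\dots,g_{k-1}\}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
By Stiemke's theorem of the alternative \citep[see][]{Schrijver}, finitely many rational vectors have a vanishing combination with positive rational coefficients iff no linear form is nonnegative on all of them and positive on one. So (a) says that no state is unbalanced. Assume (a). Then $\Out(c)\subseteq K_\cC$ for all $c\in\cC$.

Build the enumeration in (b) greedily. If this stops at $P\subsetneq K_\cC$, then $f_c(P)\subseteq P$ for all $c\in\cC$. For $U=K_\cC\setminus P$ we have $f_c(K\setminus U)=f_c(P)$, so $U$ is unfounded and a state is deleted. Likewise, suppose that the greedy enumeration in (c) stops at $P\subsetneq K_\cC$. For every $c\in\cC$ and $e\in\In(c)\setminus P$, the set $\Out(c)\setminus f_c(K\setminus\{e\})$ then meets $K_\cC\setminus P$. So $K_\cC\setminus P$ is endless and a state is deleted.

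Conversely, induction on $k$ shows that under (b) no unfounded set contains $e_k$, and that under (c) no endless set contains $g_k$.
\end{proof}

\begin{example}
For program~\eqref{intro}, take the blocks $\{A,B,C\}$ and $\{d\}$. Let $y$ be $1$ on the wires of the first two rules and $0$ elsewhere. Then $y\cdot\delta(c)=2$ for the states of the first block with $X=\emptyset$ or $X=\{C\}$, and $y\cdot\delta(c)=0$ for all other states. Once these two states are deleted, no state has the third wire as an input. The state in which $d$ is false has it as an output, and so it is deleted too. The three remaining states form a fixpoint, and $\BWF(\KB)=\{\neg C,d\}$.
\end{example}

\begin{example}
Endless sets cannot be omitted. Let $L=\{\neg Z,\ C\vee C'\}$, let all five atoms be in $\HB$, and let $\Pi$ be
\begin{gather*}
A\leftarrow(\neg A\wedge\neg B)\vee(A\wedge B\wedge C),\qquad
B\leftarrow(\neg A\wedge\neg B)\vee(A\wedge B\wedge C'),\\
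Z\leftarrow\neg(A\leftrightarrow B).
\end{gather*}
Use one block. The states with exactly one of $A,B$ are unbalanced, since no state has the third wire as an input. The other states have $X=\{C\}$, $\{C'\}$, $\{A,B,C\}$ and $\{A,B,C'\}$. They satisfy (a) with weights $1,1,2,2$, and they satisfy (b). However, the output of each of the last two states needs both of its inputs. The first two wires thus form an endless set. The two states that survive are unbalanced, so $\cC^*=\emptyset$.
\end{example}

\section{Properties and Relations}\label{prop}

We begin by determining exactly what the construction computes.

\begin{definition}[Cover]
Let $n\ge1$, and choose a permutation $\pi_e$ of $\{1,\dots,n\}$ for each wire $e$. Form the union of $n$ copies of $\KB^\circ$, with the predicate symbols renamed apart. In the $i$th copy of each rule, take the body literal of each wire $e$ from copy $\pi_e(i)$. The resulting plain program is an \emph{$n$-fold cover} of $\KB$.
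\end{definition}

An interpretation of a cover is a tuple $M=(I_1,\dots,I_n)$. A literal \emph{holds throughout} $M$ if it is true in every $I_i$.

Equality-free theories with disjoint predicate symbols are jointly satisfiable if each is satisfiable. To see this, take the product of their models, with functions acting componentwise and each predicate read from its own component. It follows that $M$ is consistent iff every $I_i$ is, and that a consistent $M$ satisfies the $j$th copy of $\ell$ iff $I_j\models\ell$. So \eqref{local} applies in a cover to the copies $(b,i)$ of the blocks, which we call \emph{nodes}.

Let $M$ be consistent. Label the node $(b,i)$ with the triple
\[
\bigl(b,\ I_i\cap b,\ \{e\text{ entering }b\mid I_{\pi_e(i)}\models\ell_e\}\bigr).
\]
A \emph{signal} on $e$ is a pair $(e,i)$ with $I_{\pi_e(i)}\models\ell_e$. It is sent by copy $\pi_e(i)$ of the block that $e$ leaves, and received by copy $i$ of the block that $e$ enters. Since $\pi_e$ is a bijection, a node labelled $c$ sends one signal on each wire of $\Out(c)$ and receives one on each wire of $\In(c)$.

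A \emph{schedule} is a linear order of the signals with the following property. Whenever a node labelled $c$ sends a signal on $e$, we have $e\in f_c(D)$, where $D$ is the set of wires on which that node receives earlier signals.

\begin{lemma}\label{schedule}
A consistent interpretation $M$ of a cover is an answer set iff all its labels are states and it has a schedule.
\end{lemma}
\begin{proof}
Condition (S1) holds at all nodes iff $M$ is a model, so assume this. For a node $v$, write $c$ for its label and $E^t_v$ for the part of the stage $E^t$ at $v$.

Suppose that $M$ is an answer set. By (F1) and (F2), the body literal of each signal is satisfied by $(E^t,M)$ for some $t$. Call the least such $t$ the rank of the signal. Let $D^t_v$ be the set of wires on which $v$ receives signals of rank less than $t$. We claim that
\[
E^t_v\subseteq E_c(D^t_v).
\]
This is clear for $t=0$. An atom of $E^{t+1}_v$ heads a rule whose wires lie in $D^{t+1}_v$ and whose other body literals are satisfied at $v$ from $E^t_v$. By induction $E^t_v\subseteq E_c(D^{t+1}_v)$, so the atom lies in $E_c(D^{t+1}_v)$. This proves the claim. A signal of rank $t$ sent by $v$ therefore has its wire in $f_c(D^t_v)$, and any ordering by rank is a schedule. Moreover $E^\infty_v\subseteq E_c(K)$, so (F1) gives (S2).

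Conversely, suppose that the labels are states and fix a schedule. If $(E^\infty,M)$ satisfies the body literals of the signals that $v$ receives on the wires in $D$, then $E_c(D)\subseteq E^\infty_v$, because $E^\infty$ is closed under the rules. Induction along the schedule now shows that $(E^\infty,M)$ satisfies the body literal of every signal. Hence $E_c(K)\subseteq E^\infty_v$ for all $v$. By (S2) and (F1), $M$ is an answer set.
\end{proof}

The next lemma is the central step. Its second half adapts the argument behind the reachability criterion for continuous Petri nets \citep{FH}.

\begin{lemma}\label{realize}
A nonempty set $\cC$ of states is the set of labels of an answer set of some cover iff $R(\cC)=\cC$.
\end{lemma}
\begin{proof}
($\Rightarrow$) The vectors $\delta$ of the labels sum to zero over all nodes, so no state is unbalanced. Fix a schedule. If an unfounded set $U$ carries a signal, then the wire of the first such signal lies in $f_c(K\setminus U)\cap U$, where $c$ labels its sender. This is impossible.

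If an endless set $V$ carries a signal, consider the last one. Let it be received on $e$ by a node labelled $c$. This node sends a signal on some wire in $V\setminus f_c(K\setminus\{e\})$. That signal must come later, which is again impossible. So $R$ deletes nothing.

($\Leftarrow$) Take $\lambda_c,e_k,p_k,g_k,q_k$ from Lemma~\ref{fix}. Consider a family of nodes in which each $c\in\cC$ labels $\kappa\lambda_c$ nodes, for some integer $\kappa\ge1$. The nodes share a stock of tokens, whose types are the wires in $K_\cC$. In a \emph{run}, each node labelled $c$ takes one token of each type in $\In(c)$ from the stock and puts in one token of each type in $\Out(c)$. It may put $e$ only when $e\in f_c(D)$, where $D$ is the set of types it has taken so far. The stock starts empty and must never become negative.

A run yields the required answer set. By (a), each block has the same number $n$ of nodes, and the stock ends empty. Number the nodes of each block from $1$ to $n$, and let $I_i$ be the union of the sets $X$ of the nodes numbered $i$. Put $\pi_e(i)=j$ if a node numbered $i$ takes a token of type $e$ that was put by a node numbered $j$. Extend $\pi_e$ arbitrarily to a permutation. It then maps the nodes that do not take $e$ to the nodes that do not put $e$. So $(I_1,\dots,I_n)$ has exactly the given labels in this cover. Ordering the signals by the time at which their tokens were put gives a schedule, and Lemma~\ref{schedule} applies.

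It remains to construct a run. A \emph{team} has $2^{m+1}\lambda_c$ nodes labelled $c$, for each $c\in\cC$. Let $Q$ be its size. For each $k$, designate $2^{m-k}$ opening nodes labelled $p_k$ and $2^{m-k}$ closing nodes labelled $q_k$, all distinct. Divide the moves of a team into three phases.
\begin{itemize}
\item \emph{Opening.} For $k=1,\dots,m$, each opening node of index $k$ takes its input types among $e_1,\dots,e_{k-1}$ and puts $e_k$. This is legal by (b). Since $2^{m-j}>\sum_{k>j}2^{m-k}$, the phase can be executed from the empty stock. It leaves a stock $s$ with at least one token of every type.
\item \emph{Closing.} For $k=m,\dots,1$, each closing node of index $k$ takes $g_k$ and puts the types in $\Out(q_k)\setminus f_{q_k}(K\setminus\{g_k\})$. By (c), these are among $g_1,\dots,g_{k-1}$. By the same inequality, this phase takes more tokens of each type than it puts, and it puts them before taking any of that type. So it leads from some stock $s'$, with at least one token of every type, to the empty stock.
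\item \emph{Middle.} Between these phases the team makes all its other moves, first taking and then putting. When the putting starts, a closing node of index $k$ has all inputs except $g_k$, and every other node has all its inputs. The puts of this phase and of the closing are therefore legal.
\end{itemize}
The middle phase takes at most $Q$ tokens of each type. The whole team has net effect zero by (a), so the middle phase changes the stock by $s'-s$.

Now use $Q$ teams. Execute all openings, which gives the stock $Qs$. Then execute the middle phases one at a time. After $j$ of them, the stock is $(Q-j)s+js'$. It has at least $Q$ tokens of every type, so the next middle phase can be executed. At the end the stock is $Qs'$, and all closings can be executed.
\end{proof}

A \emph{semantics} $S$ assigns a set of literals to each FOL-program. It is \emph{sound} if the literals of $S(\KB)$ are always true in all answer sets of $\KB$. It is \emph{cover-invariant} if, for every cover $\KB'$ of any $\KB$, all copies of the literals of $S(\KB)$ lie in $S(\KB')$.

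\begin{theorem}[Main theorem]\label{main}
\leavevmode
\begin{itemize}
\item[(i)] For every FOL-program $\KB$, a literal lies in $\BWF(\KB)$ iff it holds throughout every well-supported answer set of every cover of $\KB$.
\item[(ii)] $\BWF$ is sound and cover-invariant.
\item[(iii)] Every sound and cover-invariant semantics $S$ satisfies $S(\KB)\subseteq\BWF(\KB)$ for all $\KB$.
\end{itemize}
Part (i) and soundness hold for any set of wires, with the corresponding covers.
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{realize}, the labels of an answer set of a cover form a fixpoint of $R$, and so they lie in $\cC^*$. If $\cC^*$ is nonempty, the same lemma gives an answer set of a cover whose set of labels is $\cC^*$.

(ii) The $1$-fold cover is $\KB^\circ$, so soundness follows from (i) and Lemma~\ref{plain}. Let $\KB'$ be a cover with permutations $\pi_e$. A cover of $\KB'$ has a permutation $\sigma_{e,i}$ for the $i$th copy of each wire $e$. It is the cover of $\KB$ with permutations $(i,j)\mapsto(\pi_e(i),\sigma_{e,i}(j))$. Cover-invariance now follows from (i).

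(iii) Let $\KB'$ be a cover of $\KB$. All copies of a literal of $S(\KB)$ lie in $S(\KB')$, so they are true in every answer set of $\KB'$. Apply (i).
\end{proof}

By (i), $\BWF$ does not depend on the decomposition.

\begin{corollary}
Let $\KB$ be plain. If $\BWF(\KB)$ contains exactly one of $A$ and $\neg A$ for each atom $A$, then its atoms form the unique answer set of $\KB$.
\end{corollary}
\begin{proof}
Let $I$ be this set of atoms. Since $\cC^*\ne\emptyset$, some cover has an answer set, and it must be $(I,\dots,I)$. So $I$ is a model, and by induction its stages are those of each copy. By (F1) it is an answer set. Uniqueness follows from soundness.
\end{proof}

\medskip
We next compare $\BWF$ with propagation on sets of literals. For a set $J$ of literals of $\KB^\circ$, let $\Mod(J)$ be the set of consistent interpretations that agree with $J$. A body literal is \emph{settled} if it holds in all members of $\Mod(J)$. Consider the following rules for enlarging $J$.
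\begin{itemize}
\item[(P1)] Add a literal that is true in all members of $\Mod(J)$.
\item[(P2)] Add the head of a rule whose body literals are all settled.
\item[(P3)] Suppose that the head of a rule is false in $J$ and that its body literals are settled, except possibly for one occurrence $\ell$. Add a literal that is true in all members of $\Mod(J)$ that falsify $\ell$.
\item[(P4)] Add $\neg.U$, where $U$ is a set of atoms such that
\begin{itemize}
\item[(a)] each rule with head in $U$ has a body literal $\ell$ with $(I\setminus U,I)\not\models\ell$ for all $I\in\Mod(J)$, and
\item[(b)] $[I\setminus U,I]\ne\{I\}$ for every $I\in\Mod(J)$ that meets $U$.
\end{itemize}
\end{itemize}
These rules are monotone in $J$. Let $\Cl_0(J)$ be the least superset of $J$ closed under them.

We also recall the operator $W$ of \citet{BYF}, which acts on sets $J$ of literals of $\KB$. Say that $J$ \emph{entails} $A$ if $L\cup J|_\Omega\models A$. Say that $J$ \emph{excludes} $A$ if no set $S\supseteq J$ of literals without a complementary pair entails $A$. If $J\cup L$ is inconsistent, then $W(J)=\Lit$. Otherwise $W(J)$ consists of the following.
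\begin{itemize}
\item[(W1)] The literals entailed by $J$.
\item[(W2)] The head of each rule whose ordinary body literals hold in $J$, whose positive FOL-formulas are entailed by $J$, and whose default-negated FOL-formulas are excluded by $J$.
\item[(W3)] The members of $\neg.U$, for each set $U$ of atoms such that $J\cup\neg.U$ excludes every atom of $U$ and each rule with head in $U$ has one of these body literals: an ordinary atom that is false in $J\cup\neg.U$; an FOL-formula excluded by $J\cup\neg.U$; or $\naf B$, where $B$ is an ordinary atom of $J$ or an FOL-formula entailed by $J$.
\end{itemize}
Their semantics is $\lfp(W)$. This definition needs a small repair. If $U$ meets $J$, then $J\cup\neg.U$ excludes everything vacuously. For $L=\emptyset$ and $\Pi=\{A\leftarrow A\vee\neg A\}$, the iteration thus derives $A$ and then $\neg A$, although $\{A\}$ is an answer set.

Let $W'$ be $W$ with the requirement $U\cap J=\emptyset$ added to (W3), and let $\WFS(\KB)$ be the limit of $J\mapsto J\cup W'(J)$ from $\emptyset$. If $\lfp(W)$ is consistent, then no set $U$ meeting $J$ occurs in its construction, and $\WFS(\KB)=\lfp(W)$.

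\begin{theorem}\label{contain}
For every FOL-program, $\WFS(\KB)\subseteq\Cl_0(\emptyset)\subseteq\BWF(\KB^\circ)$. In particular, $\WFS(\KB)\subseteq\BWF(\KB)$. For a normal program, $\BWF(\KB)$ is the standard well-founded model.
\end{theorem}
\begin{proof}
\emph{The second inclusion.} Let $(I_1,\dots,I_n)$ be an answer set of a cover, with every $I_i$ in $\Mod(J)$. We show that the conclusions of each rule hold throughout it. This is immediate for (P1) and (P2). In (P3), the occurrence $\ell$ is false in every copy of the rule. Its permutation is onto, so every $I_i$ falsifies $\ell$.

For (P4), suppose that a stage contains no copy of an atom of $U$. Its part in copy $j$ then lies in $I_j\setminus U$. By (a) and monotonicity, the next stage contains no such atom either. So the part of $E^\infty$ in each copy $j$ lies in $I_j\setminus U$. By (b) and (F1), $I_j$ does not meet $U$.

\emph{The first inclusion.} Let $G=\Cl_0(\emptyset)$ and let $J\subseteq G$ be a set of literals of $\KB$. We show that $W'(J)\subseteq G$. If $\Mod(G)=\emptyset$, then $G$ contains all literals by (P1). Otherwise $J\cup L$ is consistent, and (W1) is covered by (P1).

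In (W2), if $J$ excludes $B$, then no member of $\Mod(G)$ satisfies $B$. Rule (P4) with $U=\{u_B\}$ gives $\neg u_B\in G$. Hence the body of the corresponding rule of $\KB^\circ$ is settled, and (P2) applies.

Finally, let $U\ne\emptyset$ satisfy (W3) and $U\cap J=\emptyset$. For $I\in\Mod(G)$, the interpretation $I\setminus U$ agrees with $J\cup\neg.U$. The latter set excludes some atom, so $I\setminus U$ is consistent. This gives (b). A positive body literal provided by (W3) fails in $I\setminus U$. A negative one fails in $I$; here we use that (P2) puts $u_B$ in $G$ when $J$ entails $B$. This gives (a), so $\neg.U\subseteq G$.

\emph{Normal programs.} Here (b) is automatic, and (P2) and (P4) include the two inference steps of \citet{VRS}. So $\BWF(\KB)$ contains the well-founded model. Let $\Gamma(I)$ be the least model of the Gelfond--Lifschitz reduct by $I$, and let $T$ be the set of well-founded atoms. Then $\Gamma(\Gamma(T))=T$, and the false atoms are those outside $\Gamma(T)$ \citep{VG}.

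Take the $2$-fold cover that swaps the copies on negative occurrences and fixes them on positive ones. The pair $(T,\Gamma(T))$ is a stable model of this cover. It is thus an answer set, since the stages of a normal program are those of its reduct. The literals that hold throughout it form the well-founded model, so Theorem~\ref{main}(i) gives the reverse inclusion.
\end{proof}

\medskip
To bound the cost of the construction, we limit the number of wires entering a block. With a fresh ordinary atom $u$, a plain program can be rewritten in two ways:
\begin{itemize}
\item replace a rule $H\leftarrow\beta,\beta_1$ by $H\leftarrow\beta,u$ and $u\leftarrow\beta_1$;
\item replace rules $H\leftarrow\beta_1,\ \dots,\ H\leftarrow\beta_k$ by $H\leftarrow u$ and $u\leftarrow\beta_1,\ \dots,\ u\leftarrow\beta_k$.
\end{itemize}

\begin{lemma}\label{split}
On the old atoms, both rewritings preserve the answer sets and $\BWF$.
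\end{lemma}
\begin{proof}
A model of the new program restricts to a model of the old one. A model of the old program extends to one of the new by making $u$ true iff some $\beta_j$ is true. In both cases the limits of the stages agree on the old atoms, since $u$ is derived exactly when some $\beta_j$ is satisfied at some stage. In an answer set of the old program, every true $\beta_j$ is satisfied at some stage, by (F1) and (F2). So (F1) gives the claim about answer sets.

The atom $u$ has one body occurrence. In a cover of the new program, we can renumber the copies of $u$ and of its rules so that this occurrence has the identity permutation. Up to this renumbering, the covers of the new program are exactly the covers of the old one with the rewriting applied in every copy. Now use the first claim and Theorem~\ref{main}(i).
\end{proof}

A decomposition is \emph{tabulated} if the families $\cX_b$ and the values $X\models\ell$ are listed. Its \emph{weight} is $\sum_b\sum_{X\in\cX_b}2^{|X|}$. If the blocks have at most $k$ atoms, the weight is at most $3^k|\HB|$.

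\begin{theorem}\label{complexity}
\leavevmode
\begin{itemize}
\item[(i)] If $L$ and the FOL-formulas are propositional, membership of a literal in $\BWF(\KB)$ is $\Pi^p_2$-complete. Membership in $\WFS(\KB)$ is already $\Pi^p_2$-hard.
\item[(ii)] Given a tabulated decomposition of $\KB^\circ$, the set $\BWF(\KB)$ is computable in time polynomial in the input size and the weight.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Use one block. A literal is outside $\BWF(\KB)$ iff some fixpoint of $R$ contains a state $c_0$ that falsifies it. We show that a small fixpoint suffices. Apply Lemma~\ref{fix} to $\cC^*$, and let $\cC_0$ consist of $c_0$ and all $p_k$ and $q_k$. By (a), the vector $-\sum_{c\in\cC_0}\delta(c)$ is a nonnegative combination of the vectors of $\cC^*$. By Carath\'eodory's theorem for cones, $|K|+1$ of them suffice, with rational coefficients. Adding the states with nonzero coefficients to $\cC_0$ gives a set of at most $3|K|+2$ states that satisfies (a)--(c).

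We can guess this set and the two enumerations. Condition (a) is checked by linear programming. Consistency, $(E,X)\models\ell$ and (S2) are satisfiability tests, so everything else is checked in polynomial time with an NP oracle. Non-membership is therefore in $\Sigma^p_2$.

For hardness, take a formula $\forall x\exists y\,\varphi$. Let $L=\emptyset$, let the $x_i$ be shared atoms, let $p$ and the $x_i'$ be ordinary, and keep the $y_j$ outside $\HB$. The rules are
\[
x_i\leftarrow\naf x_i',\qquad x_i'\leftarrow\neg x_i,\qquad p\leftarrow\naf\neg\varphi .
\]
If the formula is true, then $\emptyset$ excludes $\neg\varphi$, so $p\in\WFS(\KB)\subseteq\BWF(\KB)$. Otherwise, an assignment to $x$ that makes $\varphi$ unsatisfiable gives an answer set without $p$. Then $p$ lies in neither set.

(ii) Rewrite the program so that each old atom heads at most one rule, of the form $H\leftarrow u$. Continue until each fresh atom heads at most two rules, each with at most two body literals. The program grows linearly, and Lemma~\ref{split} applies. Make each fresh atom a block. Such a block has at most $2^5$ states. For an old block, (S1) shows that $\In(c)$ is determined by a subset of $X$. So the number of states of the old blocks is at most the weight.

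All states can thus be listed, and the functions $f_c$ are computed from the tables. Whether a state is unbalanced is a linear programming problem. To find the greatest unfounded set, start from $K$ and repeatedly delete a wire that violates the definition. No unfounded set contains a deleted wire. The greatest endless set is found in the same way. Lemma~\ref{mono} bounds the number of applications of $R$.
\end{proof}

For example, let $L$ be an $\mathcal{ALC}$ TBox, let $\Omega$ consist of concept names, and let the FOL-formulas be concept assertions. Models of $L$ are closed under disjoint union. So the shared atoms about each individual form a block, and so does each ordinary atom. If $L$ and the non-ground rules are fixed and the data are facts of $\Pi$, then $\BWF$ has polynomial data complexity.

\medskip
Propagation is often strengthened by lookahead. Let $\Cl_{k+1}(J)$ be the least superset of $J$ closed under (P1)--(P4) and the following rule: to a set $J'$, add any literal of $\Cl_k(J'\cup\{A\})\cap\Cl_k(J'\cup\{\neg A\})$, for any atom $A$. This is the dilemma rule of St\aa lmarck's method \citep{SS}, and it includes failed-literal detection. Each $\Cl_k$ is monotone.

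\begin{theorem}\label{separation}
For each $n\ge2$ there is a plain program $\KB_n$ with $O(n^2)$ atoms, one of them $Z$, that has answer sets and satisfies the following.
\begin{itemize}
\item[(i)] $\BWF(\KB_n)$ is the set of all literals true in every answer set. It has $2n+1$ members and is computed by Theorem~\ref{complexity}(ii) in time polynomial in $n$.
\item[(ii)] $\Cl_{n-2}(\emptyset)=\{\neg Z\}$.
\end{itemize}
\end{theorem}
\begin{proof}
For pigeons $0\le i\le n$ and holes $1\le j\le n$, take a shared atom $P_{ij}$ and an ordinary atom $a_{ij}$. The theory consists of $\neg Z$ and of $\neg(P_{ij}\wedge P_{i'j})$ for $i\ne i'$. The rules are
\[
P_{ij}\leftarrow\naf a_{ij},\qquad a_{ij}\leftarrow\neg P_{ij}
\]
for all $i,j$, together with $Z\leftarrow a_{i1},\dots,a_{in}$ for $i\ge1$.

(i) Each bijection from the pigeons $1,\dots,n$ to the holes gives an answer set, all of whose atoms lie in $E^1$. The literals common to these answer sets are $\neg Z$, the $\neg P_{0j}$ and the $a_{0j}$. By soundness, it suffices to show that they lie in $\BWF(\KB_n)$.

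Consider an answer set of an $N$-fold cover, and let $m_{ij}$ count the true copies of $P_{ij}$. At most $m_{ij}$ copies of $a_{ij}$ are false. For $i\ge1$, each of the $N$ copies of the $i$th rule for $Z$ has a false body atom, and these atoms are distinct. Hence $\sum_jm_{ij}\ge N$. The theory gives $\sum_im_{ij}\le N$ for every $j$. Summing both families of inequalities gives $m_{0j}=0$ for all $j$, and so all copies of $a_{0j}$ are true. Theorem~\ref{main}(i) now applies.

The sets $\{P_{0j},\dots,P_{nj}\}$ and the remaining singletons form a decomposition of weight $O(n^2)$.

(ii) Let $\mu$ be a partial map from holes to pigeons, not necessarily injective. Call the holes outside its domain free. Let $J_\mu$ contain $\neg Z$ and, for each assigned hole $j$, the literals that make $P_{ij}$ true exactly for $i=\mu(j)$ and give $a_{ij}$ the opposite value. We show by induction on $k$ that $\Cl_k(J_\mu)=J_\mu$ if at least $k+2$ holes are free. The empty map then gives (ii).

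Let $k=0$. Every atom of a free hole takes both values in $\Mod(J_\mu)$, so (P1) adds nothing. Each rule for $Z$ has at least two unsettled body literals. A rule for a free hole has an unsettled body and an undecided head. A rule for an assigned hole has its head and body decided in the same way. So (P2) and (P3) add nothing. An atom that is not false in $J_\mu$ has a rule whose body, $\naf a_{ij}$ or $\neg P_{ij}$, holds in some $I\in\Mod(J_\mu)$. That body then holds in all subsets of $I$. So the atom lies in no set $U$ allowed by (P4).

Now let at least $k+3$ holes be free. Take a literal $\alpha\notin J_\mu$ and a splitting atom $A$. If $J_\mu$ decides $A$, then one branch is $J_\mu$ itself, and its $\Cl_k$-closure omits $\alpha$. Otherwise $A$ belongs to a free hole $j$. Each atom of this hole takes both values as the pigeon assigned to $j$ varies. So we can extend $\mu$ at $j$ to a map $\mu'$ with $\alpha\notin J_{\mu'}$. The set $J_{\mu'}$ contains one of the two branches and is $\Cl_k$-closed by induction. Hence the split does not derive $\alpha$.
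\end{proof}

\medskip
Finally we consider the ultimate well-founded semantics of \citet{DMT}. It differs from the standard one on normal programs, because it evaluates all rules for an atom together. The same choice is open to us. In $\KB^\circ$, replace the rules $H\leftarrow\beta_j$ for each head $H$ by $H\leftarrow v_H$ and the rules $v_H\leftarrow\beta_j$, with a fresh ordinary atom $v_H$. Let only the body occurrences of the atoms $v_H$ be wires. Write $\BWF^h(\KB)$ for the resulting semantics on the atoms of $\KB$.

Call a plain program \emph{closed} if $L=\emptyset$ and its formulas are Boolean combinations of atoms of $\HB$. All normal programs are closed. For a closed program, let $T(F)$ be the set of heads of the rules whose bodies hold in $F$. The ultimate well-founded model is the limit of the revision $(x,y)\mapsto(x',y')$ from $(\emptyset,\HB)$. Here $x'$ is the limit of $z\mapsto\bigcap_{z\subseteq F\subseteq y}T(F)$ from $\emptyset$, and $y'$ is the least fixpoint above $x$ of $z\mapsto\bigcup_{x\subseteq F\subseteq z}T(F)$. A pair $(x,y)$ stands for the literals $x\cup\neg.\bar y$.

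\begin{theorem}\label{ultimate}
$\BWF^h$ is sound and contains $\BWF$. On closed programs it contains the ultimate well-founded model, and the inclusion can be strict.
\end{theorem}
\begin{proof}
A cover for the smaller set of wires is a cover with identity permutations on the other occurrences. So the first sentence follows from Theorem~\ref{main} and Lemma~\ref{split}.

Let the program be closed, and take an answer set of such a cover. Let $I_1,\dots,I_n$ be its parts on the old atoms. We show that revision preserves the property that $x\subseteq I_i\subseteq y$ for all $i$.

Suppose that $z\subseteq I_i\subseteq y$ for all $i$, and that $H\in T(F)$ whenever $z\subseteq F\subseteq y$. Then $v_H$ is true in every copy, and hence so is $H$. By induction, $x'\subseteq I_i$ for all $i$.

Next, we claim that a stage contains a copy of $H$ or $v_H$ only if $H\in y'$. A copy of $H$ is derived only after a copy of $v_H$. Suppose that $v_H$ is derived in copy $i$, and let $E$ be the set of old atoms of copy $i$ in the preceding stage. By induction $E\subseteq y'$. The set $F=E\cup x$ lies between $E$ and $I_i$, so it satisfies a body for $H$. Since $x\subseteq F\subseteq y'$, we get $H\in T(F)\subseteq y'$. This proves the claim. As $L=\emptyset$, every true atom lies in a stage, so $I_i\subseteq y'$. Theorem~\ref{main}(i) gives the inclusion.

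For strictness, take
\[
A\leftarrow A\vee B,\qquad B\leftarrow\naf d,\qquad d\leftarrow\neg B,\qquad p\leftarrow B\wedge\neg A .
\]
No body is a tautology, $T(\emptyset)=\{B,d\}$, and $A,p\in T(\{B\})$. So $(\emptyset,\HB)$ revises to itself. In an answer set of any cover, at least as many copies satisfy $A$ as satisfy $A\vee B$. No copy can then satisfy $B\wedge\neg A$, and already $\BWF$ contains $\neg p$.
\end{proof}

\section{Related Work}\label{related}

Well-founded semantics for rules with description logics were given by \citet{Luk} and \citet{EILS}. The closest work is that of \citet{BYF}, whose approximation theorem is strengthened by Theorems~\ref{main} and~\ref{contain}. \citet{BYFb} then extended approximation fixpoint theory to inconsistent pairs and applied it to FOL-programs, and \citet{Flex} introduced approximators that keep entailed negation apart from default negation. For hybrid MKNF, increasingly precise operators are due to \citet{JLY}, \citet{LY} and \citet{KGY}. Those operators approximate a different notion of model. Our rules (P3) and (P4) are modelled on their use of contraposition and of the ontology in unfounded sets. Theorem~\ref{main}(iii) bounds every refinement for FOL-programs that is sound and cover-invariant, however it is defined.

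Two recent approaches go beyond the ultimate approximation in a general setting. \citet{VBD} replace intervals by richer approximation spaces, and \citet{RG} split intervals by branch and bound. We claim no inclusion between their results and ours. Theorem~\ref{separation} shows that splitting of bounded depth over (P1)--(P4) does not recover $\BWF$.

Several of our tools come from elsewhere. Covers were used to bound the power of local computation by \citet{Ang}. Their connection with linear programming relaxations appears in coding theory \citep{VK}, and a related connection with Weisfeiler--Leman invariance appears in constraint satisfaction \citep{BD}. These works concern constraints without a requirement of well-supportedness. The combination of a balance equation with forward and backward conditions is the reachability criterion for continuous Petri nets \citep{FH}, and our unfounded and endless sets correspond to siphons and traps. The $2$-fold cover in Theorem~\ref{contain} is the doubled program \citep{KSS}. Naming negated formulas amounts to evaluating them in the candidate model, as in the weakly well-supported semantics of \citet{Shen}. To our knowledge, the exact determination of the cover-invariant consequences of answer sets is new.

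\section{Conclusion and Future Directions}\label{concl}

We have defined a well-founded semantics for all FOL-programs and shown that it is the most precise cover-invariant approximation of the well-supported answer sets. Three tests suffice to compute it: balance, unfounded sets and endless sets. It is the standard well-founded semantics on normal programs, but with a background theory it can draw conclusions that propagation with bounded lookahead misses.

Two questions remain. First, our polynomial bound needs a decomposition of small weight, and we claim no such bound for Horn theories with large blocks. It would be useful to classify the description logics for which $\BWF$ has polynomial data complexity. Second, for programs that are not plain, cover-invariance includes invariance under the naming of negated formulas. A sound semantics that gives up this invariance may conclude more, and its best form is open.

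\end{document}
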